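# Exact Limits of Arbitrary Embeddings for Preserving Rankings: Optimality of Principal Components in Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting isotropic Gaussian data from $d$ to $m$ dimensions preserves neighbor rankings with Kendall correlation about $\frac2\pi\arcsin\sqrt{m/d}$. Retrieval systems, however, train nonlinear encoders, and least-squares rank bounds do not constrain the order of their scores. We determine the best ranking that any $m$-dimensional embedding can produce, with no assumption on smoothness, margin, or numerical precision.

Let the data be Gaussian with $\|\Sigma\|_{\rm op}^2=o(\operatorname{tr}\Sigma^2)$, and let $\alpha_m$ be the share of $\operatorname{tr}\Sigma^2$ carried by the top $m$ eigenvalues. For inner-product rankings, the optimal Kendall correlation is $\frac2\pi\arcsin\sqrt{\alpha_m}+o(1)$, attained by principal components. For Euclidean rankings it is $\frac2\pi\arcsin\sqrt{(1+2\alpha_m)/3}+o(1)$, attained by principal components and one nonlinear feature, the squared norm. The same encoders maximize top-$k$ overlap among a fixed number of candidates. On the sphere, the limit $\frac2\pi\sqrt{m/d}\,(1+o(1))$ is sharp whenever $1\ll m\ll d$. All of these laws persist for embeddings fitted directly to a sample of $n\ge d^6$ points.

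## 1. Introduction

Retrieval pipelines store a short vector for each item and rank items by a distance or an inner product. The vector may come from a linear projection, or from an encoder trained to work well in few dimensions [2]. Anyone choosing between the two needs to know how much ranking accuracy training can buy at a fixed dimension.

Sao [1] settled the linear side on a Gaussian benchmark. For isotropic data, rankings after a rank-$m$ projection behave like Gaussian scores with correlation $\sqrt{m/d}$. For general covariance, the recoverable fraction of distance variance is

$$\alpha_m=\frac{\lambda_1^2+\cdots+\lambda_m^2}{\lambda_1^2+\cdots+\lambda_d^2},$$

where $\lambda_1\ge\cdots\ge\lambda_d$ are the eigenvalues of $\Sigma$. These results leave open whether the loss is caused by linearity or by dimension. The closing conjecture of [1] raises this issue by asking how the best Kendall agreement of an arbitrary configuration in $\mathbb R^m$ relates to the $\sqrt{m/d}$ law.

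Three lines of earlier work approach the question. The Eckart–Young theorem [3] bounds the Pearson correlation of any low-rank score. It does not bound rank correlation, because a few huge scores can dominate the variance without affecting most comparisons. Work on ordinal embedding and retrieval bounds the dimension needed to realize all prescribed comparisons [4, 5, 6]. Closest to our question, Arvanitakis, Chatziafratis, and Luo [7] constructed sparse triplet systems, realizable in dimension $d$, on which dimension $c\varepsilon^2d$ gives accuracy at most $\frac12+\varepsilon$. They examined uniform spherical data experimentally. Finally, lower bounds on approximate sign-rank [8, 9] allow errors but concern the order of growth of the dimension. None of these results identifies the optimal accuracy curve or an optimal encoder.

Our approach is to condition on a small amount of information. After $o(m)$ nats are revealed, the sign of any rank-$m$ score behaves like a threshold of a variable that is jointly Gaussian with the true score. So little information barely changes the Gaussian data, and a second-moment rank bound then applies.

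We make three contributions. First, we find the optimal Kendall correlation and top-$k$ overlap for every diffuse Gaussian covariance (Theorem 3.1). Second, we obtain the sharp leading constant on the sphere when $m/d\to0$ (Theorem 3.2). Third, we transfer both laws to configurations optimized on the sample (Theorem 3.3). This answers the quantitative question of [1] for shared-query rankings when $n\ge d^6$. The main text explains each mechanism, and Appendix A contains the proofs.

## 2. Ranking as a Half-Space Problem

### 2.1 Encoder, query, and criterion

An *$m$-dimensional embedding* is a pair of measurable maps $u,a:\mathbb R^d\to\mathbb R^m$. Query $x$ ranks items $y$ by $\langle u(y),a(x)\rangle$, with ties broken at random. This includes dual encoders and cosine similarity. Ranking by $\|f(x)-f(y)\|$ is included through $u=(f,\|f\|^2)$. The extra coordinate changes none of our limits.

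Draw a query and $q$ candidates independently, with $1\le k<q$ fixed. Let $\tau$ be the expected Kendall correlation between the true and embedded rankings. Let $R_{q,k}$ be the expected fraction of the true top $k$ that appears in the embedded top $k$.

Normalize $\operatorname{tr}\Sigma^2=1$, and write $x=\Sigma^{1/2}X$ and $y=\Sigma^{1/2}Y$ with $X,Y$ standard Gaussian. Put

$$Z=X^\top\Sigma Y,\qquad N=\frac{Y^\top\Sigma Y-\operatorname{tr}\Sigma}{\sqrt2},\qquad W=c_1Z+c_2N .$$

The true score $W$ ranks by inner product when $(c_1,c_2)=(1,0)$. It ranks by Euclidean proximity when $(c_1,c_2)=(\sqrt{2/3},-\sqrt{1/3})$. In either case, set

$$\rho^2=c_1^2\alpha_m+c_2^2 .$$

### 2.2 One defect controls both criteria

Let $G,G'$ be independent standard normals, with density $\phi$ and survival function $\bar\Phi$. Put $G_\rho=\rho G+\sqrt{1-\rho^2}\,G'$. Independent score pairs distributed as $(G,G_\rho)$ have Kendall correlation $\frac2\pi\arcsin\rho$. As in [1], we write $\mathcal R_{q,k}(\rho)$ for their top-$k$ overlap. The Neyman–Pearson lemma gives

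$$C_\rho(p,z):=\Pr\big(G>\bar\Phi^{-1}(p),\,G_\rho>z\big)=\min_{0\le\gamma\le1}\,[\gamma p+c_\rho(z,\gamma)],\tag{1}$$

where $c_\rho(z,\gamma)=\mathbb E\big(\Pr(G_\rho>z\mid G)-\gamma\big)_+$.

Let $\mathcal H_u$ be the class of sets $\{y:\langle u(y),a\rangle>t\}$. Define

$$\Delta(u)=\mathbb E_x\sup_{A\in\mathcal H_u,\ z}\Big[\Pr(y\in A,\ W>z\mid x)-C_\rho(\Pr(A),z)\Big],$$

$$e_0=\mathbb E_x\sup_z\big|\Pr(W>z\mid x)-\bar\Phi(z)\big| .$$

The *defect* $\Delta(u)$ lets each query choose its best half-space, so it covers all query encoders at once.

**Lemma 2.1 (From half-spaces to rankings).** *Every embedding satisfies*

$$\tau\le\tfrac2\pi\arcsin\rho+O(\Delta(u)+e_0),\qquad R_{q,k}\le\mathcal R_{q,k}(\rho)+O_q(\Delta(u)+e_0).$$

This is a quantitative form of the classical monotonicity of rank statistics in the concordance order [11].

## 3. Exact Ranking Limits

### 3.1 General covariance: principal components and the norm

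**Theorem 3.1 (Optimal rankings for Gaussian data).** *Suppose $\|\Sigma\|_{\rm op}^2/\operatorname{tr}\Sigma^2\to0$. Uniformly in $1\le m\le d$, the suprema over all $m$-dimensional embeddings are*

$$\sup\tau=\frac2\pi\arcsin\rho+o(1),\qquad \sup R_{q,k}=\mathcal R_{q,k}(\rho)+o(1).$$

*Let $\Pi_m$ return the top $m$ principal coordinates.*

1. *For inner products, $\rho^2=\alpha_m$, and $u(y)=\Pi_my$ attains both limits.*
2. *For Euclidean distances, $\rho^2=(1+2\alpha_m)/3$, and $u(y)=(\Pi_{m-1}y,\|y\|^2)$ attains both limits.*

For a fixed query, the item's norm carries one third of the variance of the squared distance. Short items are close to every query, a known source of hubness [12]. One coordinate stores this effect, and the theorem says that no other nonlinear feature helps.

The gain is also available to a single map followed by Euclidean distance. Let $\Sigma=I_d$ and $f(y)=h(y)_+^{1/2}\,\Pi_my/\|\Pi_my\|$. Take $h(y)=m+\|y\|^2-d$ if $m\asymp d$, and $h=1+m^{-1/4}N$ if $1\ll m\ll d$. Expanding $\|f(x)-f(y)\|^2$ gives the correlation in part 2. Thus the collapse of Gaussian distance rankings found in [1] stops at $\tau\approx0.392$ once nonlinear maps are allowed.

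### 3.2 Thin compression on the sphere

On the sphere the norm carries no information. The ranking signal vanishes as $m/d\to0$, so a sharp statement needs a relative error.

**Theorem 3.2 (Optimal rankings for spherical data).** *Let the query and items be uniform on $S^{d-1}$, ranked by Euclidean distance. If $m\to\infty$ and $m\le d$, then*

$$\sup\tau=\frac2\pi\arcsin\sqrt{m/d}+o\big(\sqrt{m/d}\big),\qquad \sup R_{q,k}=\mathcal R_{q,k}\big(\sqrt{m/d}\big)+o\big(\sqrt{m/d}\big).$$

*Truncating to $m$ coordinates and renormalizing attains both limits.*

The proof discards all Hermite modes above the first. It then confines the first mode to $O(m)$ directions, where the additive bound is accurate enough.

**Table 1.** Optimal limiting Kendall correlations. For the sphere, $\alpha_m=m/d$.

| Data and true ranking | $\rho^2$ | $\alpha_m\to0$ | $\alpha_m=\frac14$ | $\alpha_m=\frac12$ |
|---|---|---|---|---|
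| Gaussian, inner product | $\alpha_m$ | $0$ | $1/3$ | $1/2$ |
| Gaussian, distance | $(1+2\alpha_m)/3$ | $0.392$ | $1/2$ | $0.608$ |
| Sphere, distance | $m/d$ | $0$ | $1/3$ | $1/2$ |

### 3.3 Embeddings fitted to the sample

Methods such as nonmetric scaling optimize the position of every point and need not define an encoder.

**Theorem 3.3 (Sample-dependent embeddings).** *Draw $n\ge d^6$ points in the setting of Theorem 3.1 or 3.2. After seeing them, assign arbitrary vectors $u_i,a_i\in\mathbb R^m$ to each point. Average either criterion over all choices of a query and $q$ other points. The expected maximum over assignments obeys the corresponding formula, with the same error term.*

A small subsample nearly determines the best response of every other point. This converts a fitted configuration into a population encoder, as in the sampling theory of dense constraint problems [24].

## 4. Why Nonlinearity Does Not Help

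### 4.1 Splittings

Let $U$ and $V$ be independent random elements, held by an item side and a query side. A *splitting* is a random element $T$ such that $U$ and $V$ are conditionally independent given $T$. Its *cost* is $I(U,V;T)$, and its conditional laws are *cells*.

Either side can create a splitting by announcing a randomized function of its own input. Cells can be split again, and expected costs add by the chain rule. Decompositions of small information cost appear in work of Austin [13] and Eldan [14].

### 4.2 Bounded scores become Gaussian

Fix $J\ge4$. Let $\mathcal K(S_1,S_2)$ be the sum of the absolute joint cumulants of orders $3,\dots,J$, computed under the law of $U$ given $(T,V)$. Call $\langle u(U),a(V)\rangle$ a *bounded score* if both vectors have norm at most $r$ and dimension at most $r\log r$.

**Proposition 4.1 (Bounded scores).** *There is $c=c(J)>0$ with the following property. For any two bounded scores $S_1,S_2$, some splitting of cost $O(r^{1-c})$ satisfies, with probability $1-O(r^{-c})$,*

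$$\mathcal K(S_1/\sigma_1,S_2/\sigma_2)\le r^{-c},\qquad \sigma_i^2=\operatorname{Var}(S_i\mid T,V)+r^{-2}.\tag{2}$$

The classical theory of typical projections [10] uses uniformly random directions. Here both vectors have arbitrary laws. We first use the optimality conditions of rate–distortion theory [15] to make the cells subgaussian. A large cumulant would then give a polynomial estimator that learns more from a noisy observation than its mutual information permits. A related link between cumulants and polynomial estimators appears in [16].

### 4.3 Removing the precision assumption

An encoder can hide the relevant comparisons beneath arbitrarily many layers of rare, enormous scores. The next result removes all of these layers at sublinear cost.

**Proposition 4.2 (Arbitrary scores).** *Let $u(U)\in\mathbb R^r\setminus\{0\}$ take finitely many values, let $a(V)\in\mathbb R^r$ have a density, and put $E=\{\langle u,a\rangle>0\}$. Let $S_2$ be a bounded score. There is a splitting of cost $O(r/\sqrt{\log r})$ such that $(T,V)$ is* resolved *with probability $1-o(1)$. This means that, given $(T,V)$, one of the following holds.*

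- *(a) Either $E$ or its complement has probability at most $r^{-1/2}$.*
- *(b) A score $S_1=\langle u^*(T,U),a^*(T,V)\rangle$, with $u^*,a^*\in\mathbb R^r$, has variance at least $1/r$ and satisfies (2). For some $t=t(T,V)$, outside an event of probability at most $1/r$,*

$$\{S_1>t+1/r\}\subseteq E\subseteq\{S_1>t-1/r\}.$$

The proof uses the radial isotropic position of Tyler and Forster [17, 18]. For each item, we lower a threshold until the set of queries with larger absolute score ceases to be thin. Just above that threshold, the item has a short description. Just below it, a much cheaper test finds pairs with large scores. We pay for the description only when the test accepts. Related problems on large rectangles in low-rank matrices are studied in [19, 20].

### 4.4 The Gaussian comparison

For a function $h$, write $h^{[v]}(s)=\mathbb E\,h(s+\sqrt v\,G')$.

**Proposition 4.3 (Comparison with one Gaussian observation).** *Let $Y=Y(U)$ and $X=X(V)$ be standard Gaussian, with $\operatorname{tr}\Sigma^2=1$ and $\|\Sigma\|_{\rm op}\to0$. Let $E=\{\langle u(U),a(V)\rangle>t(V)\}$ with $u,a\in\mathbb R^m$. If the functions $h_V$ are uniformly bounded and uniformly Lipschitz, then*

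$$\mathbb E[\mathbf 1_E\,h_V(W)]\le\mathbb E\big(h_V^{[1-\rho^2]}(\rho G)\big)_++o(1),$$

*where $G$ is independent of $V$.*

The right side is the best payoff available to an observer who sees one Gaussian variable having correlation $\rho$ with the true score.

## 5. Discussion: Implications for Practice

**Dimension budgets.** On spherical data, triplet accuracy $\frac12+\varepsilon$ requires $m\ge(\sin^2(\pi\varepsilon)-o(1))d$, and truncation meets this bound. Accuracy of $90\%$ therefore needs about $90\%$ of the dimensions. This is the exact large-sample curve for the spherical model tested in [7].

**Learned compression.** A substantial gain over principal components and the norm indicates a departure from the model, such as clusters, dominant spikes, or a task other than the original ranking.

**Limits of transfer.** The results are asymptotic, give no explicit rate, and keep $q$ fixed. The form of the score also matters. With an unrestricted decoder, one real number can store an entire item.

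## 6. Research Directions

**Research Direction 6.1 (Sample threshold).** Determine whether $n\gg d$ suffices in Theorem 3.3. Find the optimal curve when $n\lesssim d$, the regime of the dimension conjecture in [1], which we do not treat.

**Research Direction 6.2 (Growing candidate sets).** Determine how quickly $q$ must grow before an embedding can beat the encoders of Theorem 3.1 in nearest-neighbor agreement by a constant factor.

## 7. Conclusion

In diffuse Gaussian models, an $m$-dimensional embedding can retain the item's norm and $m$ principal directions. No other encoding asymptotically improves Kendall correlation or top-$k$ overlap. Once the norm is removed, the arcsine law for projections is the limit for every embedding.

## Appendix A. Proofs

Logarithms are natural, and constants may depend on $J$. Choices made within cells are taken measurably. We use the following standard facts.

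- **(F1)** If $\mathbb Ee^{\langle b,\xi\rangle}\le e^{v\|b\|^2/2}$ for all $b$, then $\mathbb E\|\mathbb E[\xi\mid T]\|^2\le2v\,I(\xi;T)$. This is the Donsker–Varadhan inequality applied to linear functions.
- **(F2)** A law $\mu$ can be coupled to the standard Gaussian with mean squared distance at most $2D_{\rm KL}(\mu\,\|\,\mathcal N(0,I))$ [22].
- **(F3)** If $a\in\mathbb R^r$ has a density, then for some invertible $M$ the vector $Ma/\|Ma\|$ has second-moment matrix $I/r$ [17].
- **(F4)** Under any probability measure, the half-spaces of $\mathbb R^r$ have an $\varepsilon$-net in $L^2$ of logarithmic size $O(r\log(2/\varepsilon))$.

For (F4), Dudley's inequality, Gaussian concentration, the Hanson–Wright inequality, and the matrix Bernstein inequality, see [23].

### A.1 Proof of Lemma 2.1

Fix $x$, and let $\Delta_x,e_x$ be the suprema defining $\Delta,e_0$. Convert both scores to uniform ranks by random tie-breaking. An upper level set of the embedded rank is a mixture of an open and a closed half-space, and closed half-spaces are limits of open ones. By (1), $C_\rho$ is concave in $p$. It is also $1$-Lipschitz in $\bar\Phi(z)$. The joint survival function of the ranks therefore exceeds its Gaussian counterpart by at most $O(\Delta_x+e_x)$.

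Now fix all score pairs except $(s_j,w_j)$. Either criterion is a function of $s_j$, plus a function of $w_j$, plus a nonnegative combination of indicators $\mathbf 1\{s_j>s,\ w_j>w\}$. The total weight is $O_q(1)$. For Kendall correlation, this follows by expanding products of signs. For overlap, membership of $j$ increases with its score, while membership of every other candidate decreases.

Replace the $q$ rank pairs by Gaussian rank pairs one at a time. The marginals agree, so each replacement lowers the expectation by at most $O_q(\Delta_x+e_x)$. ∎

### A.2 Proof of Proposition 4.1

**Lemma A.1 (Subgaussian cells).** *A side holding a bounded finite-dimensional vector $\xi$ has an announcement $T$ of cost at most $\mathbb E\|\xi\|^2$ such that, for all $b$,*

$$\mathbb E\big[e^{\langle b,\,\xi-\mathbb E[\xi\mid T]\rangle}\mid T\big]\le e^{\|b\|^2/4}.$$

*Proof.* Fix a centered closed ball containing $\xi$. Among probability measures $\pi$ on this ball, maximize $\mathbb E\log D(\xi)$, where $D(\xi)=\int e^{-\|\xi-y\|^2}\pi(dy)$. Mixing in a point mass shows that

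$$H(y):=\mathbb E\big[e^{-\|\xi-y\|^2}/D(\xi)\big]\le1$$

on the ball. Projection onto the ball extends this bound to all $y$. Since $\int H\,d\pi=1$, we have $H=1$ almost everywhere for $\pi$.

Draw $T$ from $e^{-\|\xi-y\|^2}\pi(dy)/D(\xi)$. Its marginal law is $\pi$. The inequality $H(T+b/2)\le1$ reads $\mathbb E[e^{\langle b,\xi-T\rangle}\mid T]\le e^{\|b\|^2/4}$, which also forces $\mathbb E[\xi\mid T]=T$. The cost is at most $-\mathbb E\log D(\xi)$, and comparison with the point mass at zero bounds this by $\mathbb E\|\xi\|^2$. ∎

**Lemma A.2 (One scale).** *Let $\xi=(\xi_1,\xi_2)$ depend on $U$ and $\omega=(\omega_1,\omega_2)$ on $V$. Suppose both lie in $\mathbb R^n$ and have norm at most $\sqrt n$. Put $s_i=\langle\xi_i,\omega_i\rangle/\sqrt n$. For some $c_0=c_0(J)>0$, a splitting of cost $O(n^{1-c_0})$ gives $\mathbb E\,\mathcal K(s_1,s_2)=O(n^{-c_0})$.*

*Proof.* Let $0<\delta<1$ be chosen later.

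*The splitting.* The query side applies Lemma A.1 to $\sqrt\delta\,\omega$. Work in the resulting cell, and let $\bar\omega$ be its mean. The item side announces the integer parts of $\langle\xi_i,\bar\omega_i\rangle$. Up to a constant and an error of at most $n^{-1/2}$, the score $s_i$ now equals $s_i^0=\langle\xi_i,\omega_i-\bar\omega_i\rangle/\sqrt n$.

For an independent uniform $\vartheta\in[-1,1]^2$, put

$$w=\big(\vartheta_1(\omega_1-\bar\omega_1),\,\vartheta_2(\omega_2-\bar\omega_2)\big),\qquad s_w=\frac{\langle\xi,w\rangle}{\sqrt n},\qquad Q=\frac{\langle w,w'\rangle}{\sqrt n},$$

where $w'$ is an independent copy of $w$. Subgaussianity and $\|w\|\le2\sqrt n$ give, for every fixed $\xi$,

$$\|s_i^0\|_p+\|s_w\|_p+\|Q\|_p=O_p(\delta^{-1/2}).\tag{3}$$

Let $f(\xi)$ be the tuple of polynomials $(w\mapsto s_w^p)_{1\le p\le J}$. It lies in a finite-dimensional subspace of $L^2(w)^J$, and $\|f(\xi)\|^2=O(\delta^{-J})$. The item side applies Lemma A.1 to $(\sqrt\delta\,\xi,\ n^{1/4}f(\xi))$. The total cost is $O(\delta n+\sqrt n\,\delta^{-J})$.

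Fix a final cell. There $\operatorname{Cov}f$ has operator norm at most $n^{-1/2}$ and trace $O(\delta^{-J})$. Its squared Hilbert–Schmidt norm is at most their product, so

$$\sum_{p,p'\le J}\mathbb E_{w,w'}\operatorname{Cov}_\xi\big(s_w^p,s_{w'}^{p'}\big)^2=O(\delta^{-J}n^{-1/2}).\tag{4}$$

*An estimator.* Put $\Lambda=n^{1/(4J)}$, and consider $\tilde\xi=\sqrt\Lambda\,n^{-1/4}\xi+g$ with independent standard Gaussian noise $g$. Then $I(\xi;\tilde\xi)\le\Lambda\sqrt n/2$. By (F1) and Cauchy–Schwarz, every vector-valued function $\Psi$ satisfies

$$\mathbb E\langle\xi-\mathbb E\xi,\Psi(\tilde\xi)\rangle\le n^{1/4}(\Lambda/\delta)^{1/2}\,\big(\mathbb E\|\Psi\|^2\big)^{1/2}.\tag{5}$$

Write $\hat w=n^{-1/4}w$, so that $\langle\tilde\xi,\hat w\rangle=\sqrt\Lambda\,s_w+\langle g,\hat w\rangle$. For a scalar variable $S$, let $A_j(S)$ be the coefficient of $\zeta^j/j!$ in $e^{\zeta S}/\mathbb Ee^{\zeta S}$. For $j\ge1$, this polynomial has mean zero, and $\operatorname{Cov}(S,A_j(S))$ is the cumulant $\kappa_{j+1}(S)$. With $w$ fixed, independence gives

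$$A_j(\langle\tilde\xi,\hat w\rangle)=\sum_{i=0}^j\binom ji\Lambda^{i/2}A_i(s_w)\,A_{j-i}(\langle g,\hat w\rangle).$$

For $2\le j<J$, let $\chi(w)=\operatorname{sgn}\kappa_{j+1}(s_w)$ and $\Psi=\mathbb E_w[\chi(w)\,\hat w\,A_j(\langle\tilde\xi,\hat w\rangle)]$. The left side of (5) equals $n^{1/4}\Lambda^{j/2}\,\mathbb E_w|\kappa_{j+1}(s_w)|$. Hermite orthogonality in $g$ gives

$$\mathbb E\|\Psi\|^2=\sum_{i=0}^j\binom ji^2(j-i)!\,\Lambda^i\;\mathbb E_{w,w'}\Big[\chi(w)\chi(w')\,Q^{j-i+1}\,\mathbb E_\xi\big[A_i(s_w)A_i(s_{w'})\big]\Big].$$

The term $i=0$ is $O(\delta^{-C})$ by (3). For $i\ge1$, the inner expectation is a combination of the covariances in (4). Its coefficients are polynomials in the moments of $s_w$ and $s_{w'}$. By (3), (4), and Hölder's inequality, each such term is $O(\Lambda^Jn^{-1/4}\delta^{-C})=O(\delta^{-C})$. Hence (5) yields

$$\mathbb E_w|\kappa_{j+1}(s_w)|=O(\delta^{-C}\Lambda^{-1/2}).$$

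This cumulant is a polynomial in $\vartheta$ whose coefficients are fixed positive multiples of the joint cumulants of $(s_1^0,s_2^0)$. Equivalence of norms bounds those cumulants in the same way. Returning to $(s_1,s_2)$ adds $O(n^{-1/2}\delta^{-C})$ on average. Taking $\delta$ to be a sufficiently small negative power of $n$ completes the proof. ∎

*Iteration over scales.* Let $n=\lceil2r\log r\rceil$ and $\eta=c_0/(2J+3)$. We maintain public bounds $v_i\ge\sigma_i^2$, starting from $v_i=2r^4$.

In the current cell, center and whiten each item vector on the range of its covariance. Up to a function of $V$, we then have $S_i=\langle\tilde u_i,\tilde a_i\rangle$, where $\mathbb E\|(\tilde u_1,\tilde u_2)\|^2\le n$ and $\|\tilde a_i\|^2\le v_i$. Set

$$\xi=r^{-\eta}(\tilde u_1,\tilde u_2),\qquad\omega=\sqrt{n/2}\,\big(\tilde a_1/\sqrt{v_1},\ \tilde a_2/\sqrt{v_2}\big).$$

The item side announces failure if $\|\xi\|>\sqrt n$. Otherwise we apply Lemma A.2. The query side then announces powers of two $v_i'\in[\sigma_i^2,2\sigma_i^2)$ for the new variances. This announcement does not change the law of $U$ given $(T,V)$.

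Conditional variances decrease in mean. By Markov's inequality, outside probability $O(r^{-\eta})$ there is no failure, $v_i'\le r^\eta v_i$, and $\mathcal K(s_1,s_2)\le r^{\eta-c_0}$. Abandon the procedure in the remaining cases, which the two sides can announce.

If $v_i'\ge r^{-2\eta}v_i$ for both $i$, stop. Passing from $s_i$ to $S_i/\sigma_i$ rescales by at most $2r^{2\eta}$, so the cumulant sum in (2) is at most $r^{-\eta}$. Otherwise $v_1'v_2'\le r^{-\eta}v_1v_2$, and we repeat. Since $v_1v_2\ge r^{-4}$, there are $O(1/\eta)$ repetitions. ∎

### A.3 Proof of Proposition 4.2

Put

$$\ell=\log r,\qquad K=\lceil\ell\rceil,\qquad\theta=\frac1{20K},\qquad\beta=\ell^{-10},\qquad M=\lceil r\ell^5\rceil .$$

We describe one round, started in an arbitrary cell. The hypotheses on $u$ and $a$ pass to the cells of any splitting of finite cost. By (F3), we may change coordinates and rescale $a$, without changing $E$, so that $\|a\|=1$ and $\mathbb Eaa^\top=I/r$. Let $\nu$ be the law of $a$, and define

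$$F(A)=r\int_Aaa^\top\,d\nu .$$

**Step 1: thin sets.** Call $A$ *tame* if it is a disjoint union $B\cup D$ with $\nu(B)\le\beta$ and $F(D)\preceq\theta I$. Call it *thin* if, in addition, $F(A)$ has fewer than $K$ eigenvalues above $1/4$.

Subsets of thin sets are thin. The set $\{a:|\langle u,a\rangle|>t\}$ is empty for large $t$, and its matrix $F$ tends to $I$ as $t\downarrow0$. We can therefore rescale each value of $u$ by a positive factor so that

$$A_u^-=\{a:|\langle u,a\rangle|>2\}\ \text{is thin},\qquad A_u^+=\{a:|\langle u,a\rangle|>\tfrac12\}\ \text{is not thin}.$$

**Step 2: labels.** Fix decompositions $B\cup D$ of $A_u^-$, and of $A_u^+$ when it is tame. Sample $a_1,\dots,a_M$ from $\nu$, and let $\hat F(A)=\frac rM\sum_{a_i\in A}a_ia_i^\top$.

For each $u$, the matrix Bernstein and Chernoff inequalities give the following with probability at least $1-r^{-10}$.

- The bound $\|\hat F-F\|_{\rm op}\le\theta$ holds on the whole sphere and on each chosen $B$ and $D$.
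- Each chosen $B$ contains at most $2\beta M$ sample points.

Fix a sample for which the values of $u$ violating these conditions have mass at most $r^{-10}$. Call those values *exceptional*. The *label* of a decomposition is $\{i:a_i\in B\}$. Nonexceptional values have only $\exp(O(r/\ell^4))$ possible labels.

*Claim.* The nonexceptional $u$ for which $A_u^-$ has a given label all lie within distance $r$ of one subspace of dimension less than $K$.

These vectors share the matrix $\hat F(B)$. Let $H$ be the span of its eigenvectors with eigenvalue above $\frac14+\theta$, so that $\dim H<K$. Among the projections of the vectors onto $H$, choose a basis of their span with maximal volume. Say it comes from $u_1,\dots,u_p$. For any further member $u_0$, Cramer's rule gives $|b_j|\le1$ such that $v=u_0-\sum_{j=1}^p b_ju_j$ is orthogonal to $H$.

Let $D_j$ be the set $D$ belonging to $u_j$. A sample point outside the common label and outside $D_0\cup\dots\cup D_p$ has $|\langle v,a_i\rangle|\le2K$. Summing over the sample gives

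$$(1-\theta)\|v\|^2\le(\tfrac14+\theta)\|v\|^2+2K\theta\|v\|^2+4K^2r .$$

Thus $\|v\|\le K\sqrt{8r}\le r$, which proves the claim.

**Step 3: finishing.** Consider any later cell of this round on which $u$ is nonexceptional. We give a splitting of cost $O(r/\ell^4)$ that resolves with probability at least

$$\Pr(a\in A_u^+\mid\text{cell})-O(r^{-c}).\tag{6}$$

The item side announces the label of $A_u^-$. Then $u=w+u^*$, where $\|u^*\|\le r$ and $w$ lies in a public subspace of dimension less than $K$.

Let $[s]$ denote $\lfloor rs\rfloor/r$, clipped to $[-2r,2r]$. We make $[\langle w,a\rangle]$ predictable by a pinning argument, as in [21]. Draw $r^3$ independent copies $b_i$ of $a$ from the cell, and put $Q_i=[\langle w,b_i\rangle]$. Given the $b_i$, the sequence $(Q_i)$ is determined by the position of $w$ in an arrangement of $O(r^5)$ hyperplanes. Its conditional entropy is therefore $O(K\ell)$.

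By the chain rule, some index $i$ and some values $b_1,\dots,b_i$ satisfy

$$H\big([\langle w,a\rangle]\ \big|\ a,Q_1,\dots,Q_i\big)\le r^{-2}.$$

The item side announces $Q_1,\dots,Q_i$. The most likely value $t_0$ of $[\langle w,a\rangle]$ is then known to the query side, and it is wrong with probability at most $r^{-2}$.

Apply Proposition 4.1 to $S_1=\langle u^*,a\rangle$ and $S_2$. Outside probability $O(r^{-c})$, inequality (2) holds and $t_0$ has conditional error probability at most $1/r$. If $|t_0|=2r$, then (a) holds because $|S_1|\le r$. Otherwise $|\langle u,a\rangle-S_1-t_0|\le1/r$ whenever $t_0$ is correct, and there are two cases.

- If $\operatorname{Var}(S_1\mid T,V)\ge1/r$, then (b) holds with $t=-t_0$.
- Otherwise $\langle u,a\rangle$ is within $1/8$ of a constant with conditional probability $1-O(1/r)$. If that constant exceeds $1/4$ in absolute value, then (a) holds. If it does not, then $\Pr(a\in A_u^+\mid T,V)=O(1/r)$.

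This proves (6). The query side announces whether the pair is resolved.

**Step 4: a cheap test.** The round begins with the item side announcing whether $u$ is exceptional and whether $A_u^+$ is tame. We abandon the procedure if $u$ is exceptional. Otherwise we run one of two tests, and we run Step 3 only if the test accepts. Let $\pi$ be the probability, given the announcement, that the test accepts and $a\in A_u^+$.

*Case I: $A_u^+$ is tame.* Since it is not thin, $F(A_u^+)$ has $K$ eigenvalues above $1/4$. For its decomposition, let $P$ project onto $K$ leading eigenvectors of $\hat F(B)$. The label determines $P$, and

$$\operatorname{tr}\big(PF(A_u^+)\big)\ge K(\tfrac14-3\theta)\ge K/5 .$$

Accept with probability $1-e^{-\|Pa\|^2}$, which lies between $\|Pa\|^2/2$ and $\|Pa\|^2$. Then

$$\Pr(\text{accept})\le K/r,\qquad\pi\ge K/(10r).$$

On acceptance, reveal the label. This fixes $P$, so the likelihood is a function of $U$ times a function of $V$.

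On rejection, reveal an $r\times r$ Gaussian matrix $\Gamma$ with independent unit-variance entries and mean $K^{-1/4}P-K^{1/4}aa^\top$. The squared Frobenius norm of this mean is $2\sqrt K-2\|Pa\|^2$. Relative to a standard Gaussian matrix, the joint likelihood of rejection and $\Gamma$ is therefore

$$\exp\big(K^{-1/4}\langle\Gamma,P\rangle-K^{1/4}\langle\Gamma,aa^\top\rangle-\sqrt K\big).$$

This also factors, so the test is a splitting. Its cost is at most $\log2+\sqrt K+O(r/\ell^4)\Pr(\text{accept})$.

*Case II: $A_u^+$ is not tame.* Consider the matrices $F(A_u^+\setminus B)$ with $\nu(B)\le\beta$. By Lyapunov's convexity theorem they form a compact convex set, and each has operator norm above $\theta$. The minimax theorem gives $\Omega_u\succeq0$ of trace one such that $\operatorname{tr}\big(\Omega_uF(A_u^+\setminus B)\big)\ge\theta$ for all such $B$.

Put $\chi=r\,a^\top\Omega_ua$, which has $\nu$-mean one. Take $B=\{\chi>1/\beta\}$. The event $A'=\{a\in A_u^+,\ \chi\le1/\beta\}$ then satisfies $\mathbb E[\chi\mathbf 1_{A'}]\ge\theta$.

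Let $(\mu_i,e_i)$ be the eigenpairs of $\Omega_u$. Using private independent signs, the item side forms the unit vector $w=\sum_i\pm\sqrt{\mu_i}\,e_i$. The bounded score $S=\sqrt r\langle w,a\rangle$ satisfies

$$\mathbb ES^2=1,\qquad\mathbb E[S^2\mathbf 1_{A'}]\ge\theta,\qquad\mathbb E[S^4\mathbf 1_{A'}]\le3/\beta^2 .$$

Apply Proposition 4.1 to $(S,0)$. Outside an event $\mathcal B$ of probability $O(r^{-c})$, inequality (2) gives

$$\mathbb E[S^4\mid T,V]\le32\big(\mathbb E[S^2\mid T,V]+r^{-2}\big)^2 .$$

The query side announces acceptance if $\Pr(a\in A_u^+\mid T,V)\ge\theta^2/1000$. By conditional Cauchy–Schwarz, rejected pairs outside $\mathcal B$ contribute at most $\theta/2$ to $\mathbb E[S^2\mathbf 1_{A'}]$. A second application gives $\Pr(\text{accept or }\mathcal B)\ge\theta^2\beta^2/12$. Consequently,

$$\pi\ge c\,\ell^{-2}\Pr(\text{accept})\ge c'\ell^{-24}.$$

This test costs $O(r^{1-c})$. Discarding the private signs preserves conditional independence and cannot increase the cost.

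**Step 5: accounting.** In both cases $\Pr(\text{accept})=O(\ell^2\pi)$. By (6), the round resolves with probability at least $\pi/2\ge K/(20r)$.

In both cases the cost of the round, including Step 3, is $O(\pi r/\sqrt\ell)$. Thus each round costs $O(r/\sqrt\ell)$ times its probability of resolving. Repeat until resolution, for at most $r^2$ rounds. The resolution events of different rounds are disjoint, so the total cost is $O(r/\sqrt\ell)$. The probability of ending unresolved is at most $r^{-8}+(1-K/(20r))^{r^2}=o(1)$. ∎

### A.4 Proof of Proposition 4.3

The right side of the claim is uniformly continuous in $\rho$, and it is nondecreasing by Jensen's inequality. Replacing $m$ by $\max(m,\lceil\|\Sigma\|_{\rm op}^{-1}\rceil)$ changes $\alpha_m$ by $o(1)$. We may therefore assume $m\to\infty$.

Put $r=m+1$. Increase the threshold slightly so that equality has probability zero, and absorb it into a last coordinate. Round $u$ to finitely many values and add small private Gaussian noise to $a$. This changes $E$ with arbitrarily small probability and secures the hypotheses of Proposition 4.2.

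**Step 1: spectral blocks.** Let $b=\lfloor\sqrt{\log\log m}\rfloor$. For some $L\in\{b,b^2,\dots,b^b\}$, the indices in $(\frac m{Lb},\frac mL]\cup(mL,mLb]$ carry at most $1/b$ of $\operatorname{tr}\Sigma^2$. Their contribution to $Z$ is negligible in $L^2$.

Let $\Sigma_0,\Sigma_1,\Sigma_2$ be the remaining head, middle, and tail blocks, and let $Z_i=X^\top\Sigma_iY$. Since $\lambda_i^2\le1/i$,

$$\|\Sigma_1\|_{\rm op}^2\le L/m,\qquad\|\Sigma_2\|_{\rm op}^2\le1/(mLb),\qquad L=(\log m)^{o(1)}.$$

Put $v_i=\operatorname{tr}\Sigma_i^2$ and $R=c_1Z_0+c_2N$. Let $\alpha'$ be the sum of the $r$ largest eigenvalues of $\Sigma_1^2$. Then $v_0+\alpha'\le\alpha_m+o(1)$.

**Step 2: the tail averages out.** Fix a half-space $A$, a test function $h$, and the vector $(\Sigma_0+\Sigma_1)X$. The quantity

$$\mathbb E_U\big[\mathbf 1_A\,h(R+c_1Z_1+c_1Z_2)\big]$$

is an $O(\|\Sigma_2\|_{\rm op})$-Lipschitz function of the tail coordinates of $X$. Because $\|\Sigma_2Y\|^2-v_2\to0$ in $L^2$, its mean is uniformly within $o(1)$ of $\mathbb E_U[\mathbf 1_A\,h^{[c_1^2v_2]}(R+c_1Z_1)]$.

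With probability $1-o(1)$ we have $\|\Sigma X\|\le2$. On this event, the three fixed objects can be taken from a net of logarithmic size $O_\varepsilon(mL)$ at a loss of $\varepsilon$. Here we use (F4) for $A$ and uniform approximation on a compact interval for $h$. Gaussian concentration bounds the expected largest deviation over the net by $O_\varepsilon(b^{-1/2})$. Hence

$$\mathbb E[\mathbf 1_Eh_V(W)]=\mathbb E\big[\mathbf 1_E\,h_V^{[c_1^2v_2]}(R+c_1Z_1)\big]+o(1).\tag{7}$$

**Step 3: the splitting leaves the middle Gaussian.** The item side announces $N$ and the head coordinates of $Y$, rounded to mesh $1/b$. This costs $o(m/L)$. Together with $V$, it determines some $\hat R$ with $\mathbb E(R-\hat R)^2\to0$.

Next apply Proposition 4.2. For $S_2$ take $Z_1$, with the middle block of $X$ or $Y$ set to zero when its norm exceeds $r$. This truncation is negligible in $L^2$. The total cost $I_*$ satisfies $I_*\|\Sigma_1\|_{\rm op}^2\to0$.

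In each cell, use (F2) on each side independently. This gives vectors $X^\circ,Y^\circ$ that are standard Gaussian given $T$, with $\mathbb E\|X-X^\circ\|^2$ and $\mathbb E\|Y-Y^\circ\|^2$ at most $2I_*$. Moreover, $(U,Y^\circ)$ and $(V,X^\circ)$ are independent given $T$. Put

$$Z^\circ=X^{\circ\top}\Sigma_1Y^\circ,\qquad D=\mathbb E[(Y-Y^\circ)Y^{\circ\top}\mid T],\qquad D'=\mathbb E[(X-X^\circ)X^{\circ\top}\mid T].$$

Bessel's inequality bounds $\mathbb E\|D\|_F^2$ and $\mathbb E\|D'\|_F^2$ by $2I_*$. Conditional independence gives

$$\mathbb E[Z_1Z^\circ]=\mathbb E\operatorname{tr}\big(\Sigma_1(I+D)\Sigma_1(I+D')^\top\big)=v_1+O\big(\|\Sigma_1\|_{\rm op}\sqrt{I_*}+\|\Sigma_1\|_{\rm op}^2I_*\big).$$

Both variables have second moment $v_1$, so $\mathbb E(Z_1-Z^\circ)^2\to0$.

Condition on $\mathcal C=(T,V,X^\circ)$. Then $Z^\circ$ is centered Gaussian with variance $\|\Sigma_1X^\circ\|^2=v_1+o_{\mathbb P}(1)$. Thus $Z_1$ is conditionally close to $\mathcal N(0,v_1)$, both in law and in its first two moments.

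**Step 4: the rank bound.** In case (b) of Proposition 4.2, let $\hat S$ be $S_1$, centered and scaled to conditional variance one. Let $P_T$ project onto the range of $\mathbb E[Y^\circ u^{*\top}\mid T]$, which has dimension at most $r$. The vector $\mathbb E[\hat SY^\circ\mid\mathcal C]$ lies in this range and has norm at most one. Therefore

$$\operatorname{Cov}(\hat S,Z^\circ\mid\mathcal C)^2\le\|P_T\Sigma_1X^\circ\|^2\le\alpha'+o_{\mathbb P}(1).$$

The last step holds because, given $T$, the quadratic form has mean at most $\alpha'$ and variance at most $2\operatorname{tr}\Sigma^4\to0$.

Fix $\varepsilon>0$. Gaussian laws are determined by their moments, and the covariances here range over a compact set. Hence, for $J=J(\varepsilon)$ large enough, (2) eventually places the conditional law of $(\hat S,Z_1)$ within bounded-Lipschitz distance $\varepsilon$ of a Gaussian law. That law has variances $1$ and $v_1$, and squared covariance at most $\alpha'$.

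Up to negligible probability, $E$ is a half-line event for $\hat S$. In the Gaussian law, condition on the first coordinate, take the positive part, and apply Jensen's inequality. With probability $1-o(1)$, the conditional expectation of the integrand in (7) is then at most

$$\mathbb E_G\Big(h_V^{[c_1^2(v_1+v_2-\alpha')]}\big(\hat R+c_1\sqrt{\alpha'}\,G\big)\Big)_++O(\sqrt\varepsilon).\tag{8}$$

The same bound holds in case (a), where $\mathbf 1_E$ is nearly constant.

Finally, average (8) and replace $\hat R$ by $R$. Given $V$, the variable $R$ is a sum of independent terms, one for each eigendirection. Lyapunov's central limit theorem shows that its law approaches $\mathcal N(0,c_1^2v_0+c_2^2)$ in probability. The argument of the function in (8) thus has variance at most $\rho^2+o(1)$. This variance and the smoothing variance sum to $1-o(1)$. Monotonicity in $\rho$, followed by $\varepsilon\to0$, proves the claim. ∎

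### A.5 Proof of Theorem 3.1

For each query, choose $A$ and $z$ nearly attaining the supremum in $\Delta(u)$, and choose the minimizing $\gamma$ in (1). Replace $\mathbf 1\{s>z\}$ by a majorizing ramp of width $\varepsilon$. This changes $c_\rho(z,\gamma)$ by $O(\varepsilon)$. Proposition 4.3, applied to the ramp minus $\gamma$, gives $\Delta(u)\le O(\varepsilon)+o(1)$. This holds for every sequence of encoders, so $\sup_u\Delta(u)\to0$. The central limit theorem gives $e_0\to0$, and Lemma 2.1 proves the upper bounds.

For attainment, take $a(x)=\Pi_mx$ in part 1 and $a(x)=(2\Pi_{m-1}x,-1)$ in part 2. Given a typical query, the standardized embedded and true scores are asymptotically jointly Gaussian with correlation $\rho+o(1)$. Both criteria are bounded and continuous away from ties, so they approach the stated values. ∎

### A.6 Proof of Theorem 3.2

Write $x=X/\|X\|$, $y=Y/\|Y\|$, and $\rho=\sqrt{m/d}$. The true score is $W=\sqrt d\langle x,y\rangle$. We have $\langle x,Y\rangle=W\|Y\|/\sqrt d$, where $\|Y\|$ is independent of $W$ and $\log|W|$ has bounded density. The events $\{W>z\}$ and $\{\langle x,Y\rangle>z\}$ therefore differ with probability $O(d^{-1/2})=o(\rho)$, uniformly in $z$. We work with the latter.

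If $m/d$ stays bounded below, the argument of A.5 applies. Suppose now that $m/d\to0$. Expand

$$\mathbf 1\{s>z\}=\bar\Phi(z)+\phi(z)s+\psi_z(s),$$

where $\psi_z$ contains only Hermite degrees two and higher. With $\iota(p)=\phi(\bar\Phi^{-1}(p))$, Mehler's formula gives

$$C_\rho(p,z)=p\bar\Phi(z)+\rho\,\phi(z)\iota(p)+O(\rho^2).$$

Put $c(A)=\mathbb E[\mathbf 1_AY]$, so that $\|c(A)\|\le1$. Since $\mathbb E\|x-X/\sqrt d\|=O(d^{-1/2})$, the bound $\Delta(u)=o(\rho)$ follows from two estimates:

$$\mathbb E\sup_{A,z}\big|\mathbb E_Y[\mathbf 1_A\psi_z(\langle x,Y\rangle)]\big|=O(d^{-1/2}+m/d),\tag{9}$$

$$\mathbb E\sup_A\big[\langle X,c(A)\rangle-\sqrt m\,\iota(\Pr(A))\big]=o(\sqrt m).\tag{10}$$

**Higher modes.** Let $B(x)=\mathbb E_Y[h(Y)\psi(\langle x,Y\rangle)]$, where $\psi$ has no Hermite terms of degree below two. Let $f$ have norm one in the dual of $L^p(x)$, where $p\ge2$. Cauchy–Schwarz in $Y$ and Mehler's formula give

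$$|\mathbb E[fB]|\le\|h\|_2\|\psi\|_2\big(\mathbb E\,|f(x)f(x')|\langle x,x'\rangle^2\big)^{1/2}=\|h\|_2\|\psi\|_2\,\big\|\mathbb E\,|f|\,xx^\top\big\|_F .$$

The last factor is at most $\sup_{\|M\|_F=1}\|x^\top Mx\|_p$. Independence of $x$ and $\|X\|$, together with the Hanson–Wright inequality, bounds it by $(\sqrt d+Cp)/d$. Hence

$$\|B\|_p\le C\|h\|_2\|\psi\|_2\,(d^{-1/2}+p/d).$$

Decompose $\mathbf 1_A$ and $\psi_z$ into successive differences along $L^2$ nets of radii $2^{-i}$ and $2^{-j}$. By (F4), level $(i,j)$ has at most $e^p$ pairs of differences, with $p=O(m(i+j+1))$. The expected maximum at that level is $O(2^{-i-j}(d^{-1/2}+p/d))$. Summing proves (9).

**The linear mode.** Choose a near-maximizer $A(X)$ in (10), and replace it by its nearest point $A'(X)$ in an $\varepsilon$-net. The map $c$ is a contraction from $L^2$. Dudley's inequality and continuity of $\iota$ show that the loss is at most $\delta(\varepsilon)\sqrt m$, where $\delta(\varepsilon)\to0$.

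The entropy of $A'$ is $O_\varepsilon(m)$. By (F1), the vector $\bar X=\mathbb E[X\mid A']$ has $\mathbb E\|\bar X\|^2=O_\varepsilon(m)$. Fix an integer $L$, and let $\Pi$ project onto the top $Lm$ eigenvectors of $\mathbb E\bar X\bar X^\top$. The second-moment matrix of $\Pi^\perp\bar X$ has operator norm $O_\varepsilon(1/L)$. We have

$$\mathbb E\langle X,c(A')\rangle=\mathbb E\big[\mathbf 1_{Y\in A'}\langle\Pi X,\Pi Y\rangle\big]+\mathbb E\big[\mathbf 1_{Y\in A'}\langle\Pi^\perp\bar X,Y\rangle\big].$$

For fixed $Y$, the event $Y\in A'(X)$ is a half-space in the $m+1$ parameters of $A'(X)$. The map $\mathbf 1_B\mapsto\mathbb E[\mathbf 1_B\Pi^\perp\bar X]$ is $O_\varepsilon(L^{-1/2})$-Lipschitz from $L^2$. Dudley's inequality, now applied in $Y$, bounds the second term by $O_\varepsilon(\sqrt{m/L})$.

For the first term, apply Proposition 4.3 in dimension $Lm$, treating the other coordinates as private randomness. The correlation is $L^{-1/2}$. With $p=\Pr(Y\in A'\mid X)$, use

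$$h_V(s)=s-L^{-1/2}\bar\Phi^{-1}(p),$$

truncating both terms at a large constant that is afterwards sent to infinity. Since $\mathbb E(G-t)_++tp=\iota(p)$ at $t=\bar\Phi^{-1}(p)$, the first term is at most $\sqrt m\,\mathbb E\iota(p)+o(\sqrt m)$. Letting $m\to\infty$, then $L\to\infty$, then $\varepsilon\to0$ proves (10). Lemma 2.1 gives the upper bounds.

**Attainment.** Put $\rho_x=\|\Pi_mx\|$ and $e=\Pi_mx/\rho_x$. Renormalized truncation ranks items by $\hat W=\sqrt m\langle e,\Pi_mY\rangle/\|\Pi_mY\|$. For $A=\{\hat W>t\}$, conditioning on $\Pi_mY$ gives

$$\Pr(A,\ \langle x,Y\rangle>z)=\Pr(A)\bar\Phi(z)+\rho_x\phi(z)\,\mathbb E[\mathbf 1_A\langle e,\Pi_mY\rangle]+O(\rho_x^2).$$

Since $\|\hat W-\langle e,\Pi_mY\rangle\|_2\to0$, the last expectation is $\iota(\Pr(A))+o(1)$, uniformly in $t$. Also $\rho_x/\rho\to1$ in $L^2$. The joint survival function is therefore within $o(\rho)$ of $C_\rho$ on average. The replacement argument of A.1, used in the other direction, gives the lower bounds. ∎

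### A.7 Proof of Theorem 3.3

The population encoders give the lower bounds. For the upper bounds, put $r=m+1$. Let a query choose $(a,z,\gamma)$ and an item choose $u$, with $a,u\in\mathbb R^r$. Their payoff is

$$\mathbf 1\{\langle u,a\rangle>0\}\big(\mathbf 1\{W(x,y)>z\}-\gamma\big)-c_\rho(z,\gamma).$$

Let $\mathcal V(\mu,\nu)$ be the best expected payoff under query law $\mu$ and item law $\nu$. By (1), it dominates the defect of every $m$-dimensional encoder. Restrict $\gamma$ and $\bar\Phi(z)$ to multiples of $1/n$, at a loss of $O(1/n)$.

Let $\mu$ be the population law and $\mu_n$ the empirical law. The preceding proofs, applied in dimension $r$, show that $\mathcal V(\mu,\mu)$ is $o(1)$ in the Gaussian case and $o(\rho)$ on the sphere.

Fix optimal strategies for $(\mu_n,\mu_n)$, and draw $s=\lceil\sqrt{n/r}\rceil$ of the queries with replacement. Let $\Psi(y)$ be the best average payoff of item $y$ against these queries. Half-spaces induce $s^{O(r)}$ patterns on $s$ points. For each $y$, symmetrization therefore bounds the expected uniform sampling error by $e_1=O(\sqrt{r\log n/s})$. Some draw consequently satisfies

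$$\mathcal V(\mu_n,\mu_n)-\mathcal V(\mu_n,\mu)\le\int\Psi\,d(\mu_n-\mu)+2e_1 .$$

The function $\Psi$ is determined by the chosen queries, their grid values, and the signs of all minors of the matrix of their vectors $a$. Indeed, those signs determine which patterns an item can realize. The minors are $s^{O(r)}$ polynomials of degree at most $r$ in $sr$ variables. Warren's theorem [25] bounds the number of sign patterns of $M\ge N$ polynomials of degree $D$ in $N$ variables by $(CDM/N)^N$. Including the indices and grid values, there are $\exp(O(sr^2\log n))$ possibilities.

Given the chosen queries, the other sample points remain independent. Hoeffding's inequality and a union bound give

$$\mathbb E\sup_\Psi\int\Psi\,d(\mu_n-\mu)=O\big(\sqrt{sr^2\log n/n}\big).$$

Repeat the argument with the roles exchanged, drawing $s$ fresh items from $\mu$. This compares $\mathcal V(\mu_n,\mu)$ with $\mathcal V(\mu,\mu)$. Altogether,

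$$\mathbb E\,\mathcal V(\mu_n,\mu_n)\le\mathcal V(\mu,\mu)+O\big((r^3/n)^{1/4}\sqrt{\log n}\big)=\mathcal V(\mu,\mu)+o(d^{-1/2}).$$

The empirical value of $e_0$ exceeds the population value by $O(n^{-1/2})$ in expectation. Sampling candidates without replacement changes either criterion by $O_q(1/n)$. Lemma 2.1, applied to $\mu_n$, completes the proof. ∎

## References

1. P. Sao. Exact limits of random projections for preserving geometry: distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models. arXiv:2609.02155, 2026.
2. A. Kusupati et al. Matryoshka representation learning. *NeurIPS*, 2022.
3. C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika* 1, 1936.
4. Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory Ser. B* 95, 2005.
5. V. Chatziafratis and P. Indyk. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-$k$ nearest neighbors. *SOSA*, 2024.
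6. O. Weller, M. Boratko, I. Naim, and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
7. D. Arvanitakis, V. Chatziafratis, and Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. *ICML*, 2026. arXiv:2605.03346.
8. B. Chornomaz, S. Moran, and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.
9. R. Bindua, H. Hatami, H. Karimi, and R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
10. P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 1984.
11. A. H. Tchen. Inequalities for distributions with given marginals. *Ann. Probab.* 8, 1980.
12. M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* 11, 2010.
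13. T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS* 128, 2018.
14. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 2020.
15. T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.
16. T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50, 2022.
17. D. E. Tyler. A distribution-free $M$-estimator of multivariate scatter. *Ann. Statist.* 15, 1987.
18. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.
19. S. Lovett. Communication is bounded by root of rank. *J. ACM* 63, 2016.
20. Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510, 2024.
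21. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
22. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.
23. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
24. N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. System Sci.* 67, 2003.
25. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
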